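\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\bC}{\mathbb C}
\newcommand{\bR}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nuc}[1]{\|#1\|_{\star}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\diag}{diag}

\title{Loss and Recovery of Undampedness in Convex Double Hankel Spectral Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low rank double Hankel model of Yang and Wu forces each spectral pole either to lie on the unit circle or to appear with its mirror image. We ask whether its convex relaxation, DEMaC, returns an undamped spectrally sparse signal from $N$ noisy samples. For large $N$ it does not. If the noise bound is matched to the noise, the solution is, with overwhelming probability, not a sum of $N^\gamma$ sinusoids, for any $\gamma<1/4$ and at any signal to noise ratio. With square Hankel blocks, tuning does not help: the probability that the whole regularization path contains a nonzero sum of $N^{o(1)}$ sinusoids is at most $N^{-3/16+o(1)}$, where $3/16$ is the persistence exponent of the Gaussian power series. We then show that it suffices to measure the residual in the Frobenius norm of its double Hankel matrix. For $K$ separated frequencies and $O(K^2\log N)$ random samples, the resulting convex problem returns exactly $K$ poles, all on the unit circle, with frequency errors within a factor $O(\sqrt{\log N})$ of the Cram\'er--Rao order and with no condition on the dynamic range.
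\end{abstract}

\section{Introduction}
In spectral compressed sensing we observe $M$ of the $N$ regularly spaced samples
\begin{equation}\label{eq:model}
\tilde y_t=y^o_t+e_t,\qquad y^o_t=\sum_{k=1}^K s_ke^{i\omega_kt},
\end{equation}
and estimate the signal $y^o$, its amplitudes $s_k\ne0$ and its poles $z_k=e^{i\omega_k}$. The signal is undamped, meaning that $|z_k|=1$.

Enhanced matrix completion (EMaC) \cite{chen} minimizes the nuclear norm of the Hankel matrix of the signal. Yang and Wu \cite{yang} pointed out that the rank of this matrix carries no information on $|z_k|$, and they appended the Hankel matrix of the conjugated, reversed signal. Apart from degenerate cases, the resulting double Hankel matrix has rank at most $K$ exactly when the poles lie in a set of $K$ points made of points of the unit circle and mirror pairs $\{z,1/\bar z\}$. They argued that mirror pairs should occur only for frequencies too close to be resolved. They also proposed a convex relaxation, doubly enhanced matrix completion (DEMaC), and bounded its error.

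The argument for undampedness concerns the rank constraint, and an error bound says nothing about the rank of a solution. We therefore ask: \emph{is the minimizer of DEMaC an undamped spectrally sparse signal when the samples are noisy?} The answer turns out to depend on the norm in which the residual is measured.

\subsection{Main Contributions of This Paper}
Our first contribution is a negative answer for the Euclidean residual used in \cite{yang}. It holds with full sampling and already for one sinusoid, so it is unrelated to resolution. Theorem \ref{thm:tight} treats a noise bound matched to the noise. Theorem \ref{thm:path} treats all noise bounds at once for square blocks, by showing that an undamped solution forces a random polynomial to keep essentially one sign on a long interval. Theorem \ref{thm:shape} treats general blocks and also shows that the squared error is at least of order $\sqrt N$ under any tuning.

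Our second contribution is a positive answer for a weighted residual (Theorem \ref{thm:weighted}). The weighted problem is convex, has the same variables as DEMaC, and does not use $K$. Its unique solution has exactly $K$ poles, all on the unit circle, and with full sampling its squared error is $O(\sigma^2K\log N)$ for noise variance $\sigma^2$.

\subsection{Related Work}
The noisy guarantees for Hankel nuclear norm methods in \cite{chen,yang,sun} bound a norm of the error. Exact solutions have been studied for noiseless completion of decaying exponentials \cite{dai,usevich}. Nonconvex methods such as \cite{cai,wu} control the rank by taking $K$ as an input, and the weights we use are standard there. Rank consistency of nuclear norm regularization in fixed dimension is governed by an irrepresentability condition \cite{bach}. We are not aware of earlier results on the number or the moduli of the poles of a noisy DEMaC solution.

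The closest positive results concern the atomic norm, for which the poles are on the circle by construction. Support stability was proved at small noise in \cite{duval} and for random measurements in \cite{poon}. Li and Tang \cite{li} obtained exactly $K$ frequencies at the Cram\'er--Rao order, up to a logarithm, from full samples. They used a tapered residual as a technical device, whereas for DEMaC we show that the taper changes the outcome. Their required signal to noise ratio and their error bounds grow with the dynamic range $\max|s_k|/\min|s_k|$. Theorem \ref{thm:weighted} has no such dependence and allows missing samples, at the price of a factor of order $\log(2K)$ in the separation. Its proof follows their primal-dual witness strategy. The main new ingredient is a transversality inequality in nuclear norm (Lemma \ref{lem:trans}).

The persistence exponent of random polynomials was introduced in \cite{dembo}. Its value is due to \cite{poplavskyi,ftz}, and we use the result of \cite{ftz}.

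\subsection{Notation and Organization}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\fro{\cdot}$ and $\nuc{\cdot}$ for the Frobenius and nuclear norms, and $\ip XY=\operatorname{Re}\operatorname{tr}(X^HY)$. The projection onto the range of $U$ is $P_U$, and $P_U^\perp=I-P_U$. The operator $\cP_\Omega$ keeps the entries in the sampling set $\Omega$ and sets the others to zero. A function multiplies a vector entrywise. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

Section \ref{sec:model} recalls DEMaC. Sections \ref{sec:neg} and \ref{sec:pos} present the negative and positive results, and Section \ref{sec:end} concludes. The theorems are proved in the Appendix.

\section{Double Hankel Model and DEMaC}\label{sec:model}
Let $N_1+N_2=N+1$ and $N_1,N_2\ge N/4$, which covers all the choices recommended in \cite{yang}. We center the indices. Thus $t$ runs in unit steps from $-(N-1)/2$ to $(N-1)/2$, and the row and column indices $a,b$ run likewise over $N_1$ and $N_2$ values. Put $(\cH y)_{ab}=y_{a+b}$, $\breve y_t=\overline{y_{-t}}$ and
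\[
\cG y=\frac{\cH y}{\sqrt{N_1N_2}},\qquad \cD y=\frac1{\sqrt2}\,[\,\cG y\mid\cG\breve y\,].
\]
Then $\cD y$ is the double Hankel matrix of \cite{yang}, scaled so that a unit sinusoid has nuclear norm one. We have
\begin{equation}\label{eq:w}
\ip{\cD g}{\cD h}=\operatorname{Re}\sum_tw_t\bar g_th_t,\qquad
w_t=\frac{\min\{(N+1)/2-|t|,\,N_1,\,N_2\}}{N_1N_2},
\end{equation}
where $w$ is the distribution of $a+b$ for independent uniform $a,b$. The convex problem of \cite{yang} is
\begin{equation}\label{eq:demac}
\text{(Noisy-DEMaC)}\qquad\min_y\nuc{\cD y}\quad\text{subject to}\quad\|\cP_\Omega(y-\tilde y)\|\le\eta .
\end{equation}

Let $S$ be the shift, $(Sd)_t=d_{t+1}$, and define
\[
\cS_L=\Big\{d\in\bC^N:\ \prod_{l=1}^L(S-z_l)\,d=0\ \text{ for some }z_1,\dots,z_L\text{ of modulus one}\Big\},
\]
where the equation is imposed at all indices at which it makes sense. This set contains all sums of at most $L$ undamped sinusoids, and it allows repeated poles. Note that $\cS_L+\cS_{L'}\subseteq\cS_{L+L'}$.

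We write $\Delta$ for the minimum distance between the $\omega_k$ modulo $2\pi$, with $\Delta=2\pi$ if $K=1$. Gaussian noise means that the $e_t$ are independent $\mathcal{CN}(0,\sigma^2)$ variables.

\section{Limitations of Noisy-DEMaC}\label{sec:neg}
In this section all samples are observed and the noise is Gaussian. The parameter $\eta$ ranges over $(0,\|\tilde y\|)$, which is the range where the solution $\hat y_\eta$ of \eqref{eq:demac} is neither $\tilde y$ nor zero. All statements are uniform in $\eta$, so they cover any rule that selects $\eta$ from the data or from the ground truth.

\subsection{Noise Bound Matched to the Noise}
\begin{thm}\label{thm:tight}
Let $0<\gamma<1/4$, $L=\lfloor N^\gamma\rfloor$ and $N\ge N_0(\gamma)$. For every $y^o\in\cS_L$ and every $\sigma>0$,
\[
\bP\big\{\hat y_\eta\in\cS_L\text{ for some }\eta\text{ with }\eta^2\le\|e\|^2+\sigma^2\sqrt N\log N\big\}
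\le\exp\!\big(-cN^{1/2-2\gamma}/\log N\big).
\]
\end{thm}

This covers $\eta=\|e\|$ and, with high probability, the usual confidence bound $\eta^2=\sigma^2(N+C\sqrt{N\log N})$. The solution then has a pole off the circle or more than $L$ poles. The reason is that the samples near the ends of the record occupy few entries of $\cD y$, so it is cheap to fit the noise there.

\subsection{Arbitrary Noise Bound}
One may try to suppress this end effect by enlarging $\eta$. In the next two theorems, $K$, the distinct frequencies, the moduli $|s_k|$ and $\sigma>0$ are fixed, and $N\to\infty$. The phases of the $s_k$ are arbitrary and may depend on $N$.

\begin{thm}\label{thm:path}
Let $N_1=N_2$, $0<\gamma<1/4$ and $L=\lfloor N^\gamma\rfloor$. Then
\[
\bP\{\hat y_\eta\in\cS_L\text{ for some }\eta\}\le N^{-\frac3{16}(1-4\gamma)+o(1)}.
\]
In particular, the probability is at most $N^{-3/16+o(1)}$ for any $L=N^{o(1)}$.
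\end{thm}

\begin{thm}\label{thm:shape}
Let $N_1,N_2\ge N/4$ be arbitrary.
\begin{enumerate}
\item[(a)] For each fixed $0<\theta<\min_k|s_k|$,
\[
\bP\{\hat y_\eta\in\cS_K\text{ for some }\eta\text{ with }\eta^2\le N(\sigma^2+K\theta^2)\}\le2^{-K}+o(1).
\]
\item[(b)] With probability tending to one, $\|\hat y_\eta-y^o\|^2\ge c\sqrt N$ for all $\eta$, where $c$ depends on the fixed parameters.
\end{enumerate}
\end{thm}

The restriction on $\eta$ in (a) only prevents the weakest component from being shrunk to zero; see Lemma \ref{lem:soft}.

\subsection{Role of Mirror Pairs}
The following calculation explains Theorems \ref{thm:path} and \ref{thm:shape}(a). Splitting a pole into a mirror pair multiplies its sinusoid by $\cosh(\kappa t)=1+\kappa^2t^2/2+\cdots$. Suppose that $K=1$, that there is no noise, and that the squared residual is weighted by a symmetric probability vector $\pi$. A shrunken copy of the sinusoid is stable against the perturbation $t^2$ only if
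\begin{equation}\label{eq:critical}
\sum_t\pi_tt^2\le(\tau_1+\tau_2)^2,\qquad\tau_j^2=\frac{N_j^2-1}{12}.
\end{equation}
For the Euclidean norm the left side is $\tau^2=(N^2-1)/12$. Since $N_1+N_2=N+1$, the two sides agree up to a relative error $O(1/N)$, \emph{whatever the shape of the blocks}. Noise perturbs the condition by the much larger relative amount $N^{-1/2}$, so each pole violates it with probability about one half.

For square blocks the same near equality holds for mirror pairs of every width $\kappa$. There are about $\log N$ scales of $\kappa$, and the noise must have the favorable sign on all of them. This produces the power law.

\section{DEMaC With a Weighted Residual}\label{sec:pos}
For $\pi=w$, the left side of \eqref{eq:critical} is $\tau_1^2+\tau_2^2$, which leaves a constant relative margin. This suggests the problem
\begin{equation}\label{eq:wdemac}
\text{(Weighted-DEMaC)}\qquad\min_y\ \frac N{2M}\fro{\cD\cP_\Omega(y-\tilde y)}^2+\lambda\nuc{\cD y}.
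\end{equation}
Our guarantee is deterministic. It involves the quantities
\[
\delta=\frac{\log(2K)}{N\Delta},\qquad
\mu=\sup_\omega\Big|\frac1M\sum_{t\in\Omega}e^{i\omega t}-\frac1N\sum_te^{i\omega t}\Big|,\qquad
\nu=\sup_\omega\Big|\frac1M\sum_{t\in\Omega}e_te^{-i\omega t}\Big|.
\]

\begin{thm}\label{thm:weighted}
There is an absolute constant $c_0>0$ with the following property. If $\lambda>0$ and
\begin{equation}\label{eq:cond}
\max\Big\{\delta,\ K\mu,\ \frac\nu\lambda,\ \frac\lambda{\min_k|s_k|}\Big\}\le c_0,
\end{equation}
then \eqref{eq:wdemac} has a unique solution. It has the form $\hat y_t=\sum_{k=1}^K\hat s_ke^{i\hat\omega_kt}$ with distinct real $\hat\omega_k$ and nonzero $\hat s_k$, and
\[
|\hat s_k-s_k|\le2\lambda,\qquad|\hat\omega_k-\omega_k|\le\frac\lambda{N|s_k|},\qquad\|\hat y-y^o\|^2\le CKN\lambda^2 .
\]
\end{thm}

\begin{cor}
Let the noise be Gaussian. Suppose that $M=N$, or that $\Omega$ is an independent uniformly random set of size $M\ge C_1K^2\log N$. Take $\lambda=C_1\sigma\sqrt{\log N/M}$, where $C_1$ is a large absolute constant. With probability at least $1-N^{-2}$, the conclusion of Theorem \ref{thm:weighted} holds for all signals \eqref{eq:model} with $\Delta\ge C_1\log(2K)/N$ and $\min_k|s_k|\ge C_1\lambda$.
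\end{cor}
\begin{IEEEproof}
By Bernstein's inequality for trigonometric polynomials, $\mu$ and $\nu$ are at most twice the corresponding maxima over a grid of $CN$ points. Hoeffding's inequality for sampling without replacement and the Gaussian tail bound then give $\mu\le C\sqrt{\log N/M}$ and $\nu\le C\sigma\sqrt{\log N/M}$ with the stated probability. If $M=N$, then $\mu=0$.
\end{IEEEproof}

The Cram\'er--Rao order for the $k$th frequency is $\sigma/(|s_k|N\sqrt M)$, so the loss is $O(\sqrt{\log N})$. In the setting of Theorems \ref{thm:path} and \ref{thm:shape}, the weighting makes the solution undamped with probability tending to one, and it reduces the squared error from at least $c\sqrt N$ to $O(\sigma^2K\log N)$.

\section{Conclusion}\label{sec:end}
The convex relaxation of the double Hankel model loses undampedness with the Euclidean residual and keeps it with the Hankel weights. The negative results concern the minimizer itself for large $N$. They do not contradict the theorems of \cite{yang}, nor its experiments at $N=65$, where the poles are extracted by a truncated singular value decomposition and ESPRIT.

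We have not proved matching lower bounds for the probabilities in Section \ref{sec:neg}, nor determined the number of poles of $\hat y_\eta$. It also remains open whether the separation in Theorem \ref{thm:weighted} can be relaxed and whether $K^2$ can be replaced by $K$ in the sample size.

\appendix
We first collect estimates for separated frequencies and for the sets $\cS_L$, and then prove the four theorems in order.

\subsection{Separated Frequencies}
The matrices $\cG h$ and $\cG\breve h$ have the same singular values. Hence
\begin{equation}\label{eq:norms}
\|\cD h\|\le\|\cG h\|\le\frac CN\sup_\omega\Big|\sum_th_te^{-i\omega t}\Big|,\qquad
\nuc{\cG h}\le\nuc{\cD h}\le\sqrt2\,\nuc{\cG h}.
\end{equation}
The lower bound follows by pairing $\cD h$ with $[Q_1\mid Q_2]/\sqrt2$, where $Q_1,Q_2$ are the polar factors of the two blocks.

Let $y=\sum_ks_k\psi_k$ with $\psi_k=(e^{i\omega_kt})_t$, put $\epsilon_k=s_k/|s_k|$, and assume that $\delta$ is below a small absolute constant. Let $U,V$ have columns $u_k=(e^{i\omega_ka})_a/\sqrt{N_1}$ and $v_k=(e^{-i\omega_kb})_b/\sqrt{N_2}$, so that $\cG\psi_k=u_kv_k^H$. With $E=\diag(\epsilon_k)$,
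\[
\cD y=U\diag(|s_k|)V_+^H,\qquad V_\pm=\frac1{\sqrt2}\begin{bmatrix}V\bar E\\ \pm VE\end{bmatrix}.
\]
The two-sided large sieve inequality \cite{mv,moitra} states that $U^HU$ and $V^HV$ are within $C/(N\Delta)$ of $I$ in spectral norm. The same then holds for $V_+^HV_+$.

If $\phi$ has supremum and total variation at most $C$ on an interval of indices, summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_t\phi(t)e^{i(\omega_k-\omega_l)t}\Big|\le\frac C{\operatorname{dist}(\omega_k-\omega_l,2\pi\mathbb Z)}\qquad(k\ne l).
\end{equation}
After division by $N$, these bounds have row and column sums at most $C\delta$. Here $\phi$ may depend on $k,l$, and it may contain the factor $Nw_t$.

Since $\cG((t/N)h)=\diag(a/N)\cG h+(\cG h)\diag(b/N)$, multiplication by $t/N$ increases neither $\|\cG h\|$ nor $\nuc{\cG h}$. Thus, for $g=\sum_kc_k(t/N)^m\psi_k$ and all $m\ge0$,
\begin{equation}\label{eq:poly}
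\|\cD g\|\le C\max_k|c_k|,\qquad\nuc{\cD g}\le C\sum_k|c_k|.
\end{equation}

Let $Q$ be the polar factor of $\cD y$, obtained by replacing its nonzero singular values by one. By \cite{watson}, the directional derivative of $\nuc{\cD\,\cdot\,}$ at $y$ in direction $h$ is
\begin{equation}\label{eq:dir}
\ip Q{\cD h}+\zeta(h),\qquad\zeta(h)=\nuc{P_U^\perp(\cD h)P_{V_+}^\perp}.
\end{equation}

\begin{lem}\label{lem:polar}
$\|Q-\cD\sum_k\epsilon_k\psi_k\|\le C\delta$, whatever the moduli $|s_k|>0$.
\end{lem}
\begin{IEEEproof}
Write $U=U_0e^A$ and $V_+=V_0e^B$, with isometries $U_0,V_0$ and Hermitian $A,B$ of norm at most $C/(N\Delta)$. Let $R(\theta)$ be the polar factor of $Y(\theta)=e^{\theta A}\diag(|s_k|)e^{\theta B}$. Then $R(0)=I$, $Q=U_0R(1)V_0^H$ and $Y'=AY+YB$.

Use the left and right singular bases of $Y$, with singular values $\varsigma_k$, and express $A$ and $B$ in the respective bases. The derivative $R'$ has entries
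\[
\frac{Y'_{kl}-\overline{Y'_{lk}}}{\varsigma_k+\varsigma_l}=\frac{\varsigma_k-\varsigma_l}{\varsigma_k+\varsigma_l}\,(B_{kl}-A_{kl}).
\]
For increasing $\varsigma_k$, the multiplier equals $\operatorname{sgn}(k-l)\,[1-2\min(\varsigma_k,\varsigma_l)/(\varsigma_k+\varsigma_l)]$. The kernel $\min(\varsigma_k,\varsigma_l)/(\varsigma_k+\varsigma_l)$ is a product of positive semidefinite kernels and has diagonal $1/2$, so its Schur multiplier norm is $1/2$. Triangular truncation has norm at most $C\log(2K)$ \cite{davies}. Hence $\|R(1)-I\|\le C\delta$. Finally, $U_0V_0^H$ is within $C\delta$ of $UV_+^H=\cD\sum_k\epsilon_k\psi_k$.
\end{IEEEproof}

\subsection{Signals With Poles on the Unit Circle}
The next lemma needs no separation. Part (a) is an inequality of a known type \cite{kos}; we include a proof.

\begin{lem}\label{lem:SL}
For every $d\in\cS_L$,
\[
\text{(a)}\ \ \|d\|_\infty\le\frac{CL}{\sqrt N}\|d\|,\qquad\text{(b)}\ \ \nuc{\cD d}\ge\frac c{L\sqrt N}\|d\|.
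\]
(c) For Gaussian noise and $1\le x\le N$, with probability at least $1-2e^{-x}$,
\[
|\ip ed|\le C\sigma\big(L\sqrt{\log N}+\sqrt x\big)\|d\|\quad\text{for all }d\in\cS_L.
\]
\end{lem}
\begin{IEEEproof}
Number the entries from $0$. Newton interpolation of $z^j$ at $z_1,\dots,z_L$ gives
\begin{equation}\label{eq:newton}
d_j=\sum_{l<L}c_l\,H_{j-l}(z_1,\dots,z_{l+1}),\qquad c_l=\big((S-z_1)\cdots(S-z_l)d\big)_0 .
\end{equation}
Here the complete symmetric polynomial $H_{j-l}$ is a sum of $\binom jl$ monomials, and $|c_l|\le2^l\max_{n<L}|d_n|$. In particular, $|d_j|\le3^j\max_{n<L}|d_n|$.

(a) We may assume $m=\lfloor N/4\rfloor\ge L$. The subsequences of $d$ with step $\lfloor m/L\rfloor$ satisfy recurrences of the same type, and each has at most $4L$ indices below $2m$. Applying the last bound to them gives $\Gamma_{2m}\le e^{CL}\Gamma_m$, where $\Gamma_n(d)=\sum_{j<n}|d_j|^2$ is viewed as a Hermitian form on the $L$-dimensional solution space of the recurrence.

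Let $\rho_n=\max_d|d_0|^2/\Gamma_n(d)$, which is nonincreasing in $n$. Since $\Gamma_n(d)-|d_0|^2=\Gamma_{n-1}(Sd)$ and $|\det S|=1$ on this space, we have $(1-\rho_n)\det\Gamma_n=\det\Gamma_{n-1}$. Therefore
\[
e^{-m\rho_{2m}}\ge\prod_{n=m+1}^{2m}(1-\rho_n)=\frac{\det\Gamma_m}{\det\Gamma_{2m}}\ge e^{-CL^2}.
\]
Every index is an endpoint of a window of length $2m$ inside the record, and $\cS_L$ is invariant under reversal. This proves (a).

(b) By (a), the indices with $(N+1)/2-|t|\le cN/L^2$ carry at most half of $\|d\|^2$. At all other indices $w_t\ge c/(L^2N)$. Now use $\nuc{\cD d}\ge\fro{\cD d}$.

(c) Round the $z_l$ to a grid of mesh $(2N)^{-L-3}$ on the circle, keeping the $c_l$ fixed. By \eqref{eq:newton}, each entry of $d$ changes by at most $N^{-2}\|d\|$. The rounded vectors lie in at most $e^{CL^2\log N}$ subspaces of dimension $L$. The projection of $e$ onto one of them exceeds $\sigma(\sqrt L+\sqrt s)$ in norm with probability at most $e^{-s}$. A union bound and $\bP\{\|e\|>2\sigma\sqrt N\}\le e^{-N}$ finish the proof.
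\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:tight}}
Put $f(h)=(N+1)\nuc{\cD h}$, $\hat y=\hat y_\eta$, $d=y^o-\hat y$ and $r=\tilde y-\hat y=e+d$. As $0<\eta<\|\tilde y\|$, every minimizer lies on the constraint sphere, so the minimizer is unique. Moreover $r\in\lambda\,\partial f(\hat y)$ for some $\lambda>0$, that is,
\begin{equation}\label{eq:kkt}
\ip rh\le\lambda f(h)\ \text{ for all }h,\qquad\ip r{\hat y}=\lambda f(\hat y).
\end{equation}
Let the subscript $[m]$ denote restriction to the first $m$ samples. For $h=e_{[m]}$, the matrix $\cG h$ has rank at most $m$ and Frobenius norm at most $C\sqrt m\|h\|/N$. So $f(h)\le Cm\|h\|$, and \eqref{eq:kkt} gives
\begin{equation}\label{eq:edge}
\|e_{[m]}\|\le\|d_{[m]}\|+C\lambda m .
\end{equation}

Apply Lemma \ref{lem:SL}(c) to $\cS_{2L}$ with $x=\sqrt N$. Outside an event of probability $2e^{-\sqrt N}$, we have $|\ip eg|\le B\|g\|$ on $\cS_{2L}$ with $B=C\sigma N^{1/4}$. Suppose that $\hat y\in\cS_L$ and that $\eta$ is as in the theorem. From $\|e+d\|=\eta$ we get $\|d\|^2\le2B\|d\|+\sigma^2\sqrt N\log N$, so $\|d\|\le C\sigma N^{1/4}\sqrt{\log N}$. Also $\lambda f(\hat y)\le(B+\|d\|)\|\hat y\|$ by \eqref{eq:kkt}. Lemma \ref{lem:SL}(a),(b) now give
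\[
\|d\|_\infty+\lambda\le C\sigma\varepsilon,\qquad\varepsilon=LN^{-1/4}\sqrt{\log N}.
\]
Thus $\|e_{[m]}\|\le C\sigma\varepsilon m$. For $m=\lfloor c\varepsilon^{-2}\rfloor$ with $c$ small, this implies $\|e_{[m]}\|^2\le\sigma^2m/2$, an event of probability at most $e^{-cm}$. \hfill$\square$

\subsection{Comparison With Soft Thresholding}
In this subsection and the next two, constants may depend on the fixed parameters of Theorems \ref{thm:path} and \ref{thm:shape}.

\begin{lem}\label{lem:dual}
If $q=\sum_kc_k\psi_k$, then $\ip qh\le\max_k|c_k|\,\big(f(h)+C\|h\|_\infty\big)$ for all $h$.
\end{lem}
\begin{IEEEproof}
Let $\alpha=N_1/(N+1)$ and $\beta=1-\alpha$. Fix a smooth even $\varphi:\bR\to[0,1]$ supported in $(-\Delta/2,\Delta/2)$ with $\varphi(0)=1$. Put
\[
W_{ab}=q_{a+b}\,\check\varphi(\beta a-\alpha b),\qquad\check\varphi(x)=\frac1{2\pi}\int\varphi(\omega)e^{i\omega x}d\omega .
\]
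For $X(\omega)=\sum_ax_ae^{i\omega a}$ and $Y(\omega)=\sum_by_be^{i\omega b}$,
\[
\sum_{a,b}x_aW_{ab}y_b=\sum_k\frac{c_k}{2\pi}\int\varphi(\omega)X(\omega_k+\beta\omega)Y(\omega_k-\alpha\omega)\,d\omega .
\]
The arcs belonging to different $k$ are disjoint. By Cauchy--Schwarz and Parseval, $\|W\|\le\max|c_k|/\sqrt{\alpha\beta}$. With \eqref{eq:norms} this gives $\ip W{\cH h}\le\max|c_k|\,f(h)$.

On the antidiagonal $a+b=t$ we have $\beta a-\alpha b=a-\alpha t=\beta t-b$. By Poisson summation, these values of $\check\varphi$ sum to one over the infinite antidiagonal. At positions outside the matrix, the argument has modulus at least $\min(\alpha,\beta)((N+1)/2-|t|)$. Since $\check\varphi$ decays rapidly, the antidiagonal sums of $W$ differ from $q$ by at most $C\max|c_k|$ in $\ell_1$ norm.
\end{IEEEproof}

For the multiplier $\lambda$ in \eqref{eq:kkt}, define
\[
y_\lambda=\sum_k(|s_k|-\lambda)_+\,\epsilon_k\psi_k,\qquad q=y^o-y_\lambda=\sum_k\min(\lambda,|s_k|)\,\epsilon_k\psi_k,\qquad p=\hat y-y_\lambda .
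\]
Then $r=e+q-p$. Let $s_1$ be an amplitude of largest modulus.

\begin{lem}\label{lem:soft}
Outside an event of probability $2/N$, every $\eta$ with $\hat y_\eta\in\cS_L$ satisfies
\[
\|p\|\le CL\sqrt{\log N},\qquad\|p\|_\infty\le\vartheta,\qquad\lambda\le|s_1|+\vartheta,\qquad\text{where }\vartheta=CL^2\sqrt{\log N/N}.
\]
\end{lem}
\begin{IEEEproof}
Take the event of Lemma \ref{lem:SL}(c) for $\cS_{L+K+6}$ with $x=\log N$, so that $|\ip eg|\le B\|g\|$ on this set with $B=CL\sqrt{\log N}$. By \eqref{eq:abel} and the triangle inequality for $f$,
\[
\ip q{y_\lambda}\ge N\lambda\sum_k(|s_k|-\lambda)_+-C\ge\lambda f(y_\lambda)-C .
\]
Lemma \ref{lem:dual} gives $\ip q{\hat y}\le\lambda f(\hat y)+C(1+\|p\|)$. By \eqref{eq:kkt}, $\ip rp\ge\lambda f(\hat y)-\lambda f(y_\lambda)$. Therefore
\[
\|p\|^2=\ip ep+\ip qp-\ip rp\le(B+C)\|p\|+C .
\]
This proves the first bound, and Lemma \ref{lem:SL}(a) gives the second. Finally, Lemma \ref{lem:dual} applied to $y^o$ gives
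$\lambda f(\hat y)\le\ip{y^o+e}{\hat y}\le|s_1|f(\hat y)+(B+C)\|\hat y\|$.
The third bound follows from Lemma \ref{lem:SL}(b).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:path}}
Let $N_1=N_2=n$. Work on the event of Lemma \ref{lem:soft}, and suppose that $\hat y_\eta\in\cS_L$ for some $\eta$. Number the samples by $j=0,\dots,N-1$. For $0\le x<1$ we test \eqref{eq:kkt} with the mirror pair
\[
h_x=\epsilon_1\phi_x\psi_1,\qquad\phi_x(j)=x^j+x^{N-1-j}.
\]
Put $\Phi_x=\sum_j\phi_x(j)\le2/(1-x)$. The two blocks of $\cD h_x$ differ by a unimodular factor, and $\cH\phi_x$ is positive semidefinite. Hence
\[
f(h_x)=2\operatorname{tr}\cH\phi_x=4\sum_{l=0}^{n-1}x^{2l}\le\Phi_x+2,
\]
where we used $2x^{2l}\le x^{2l}+x^{2l-1}$ for $l\ge1$. By \eqref{eq:abel}, $\ip q{h_x}\ge\min(\lambda,|s_1|)\Phi_x-C$. So \eqref{eq:kkt} and Lemma \ref{lem:soft} imply
\begin{equation}\label{eq:barrier}
\ip e{h_x}\le\lambda f(h_x)-\ip q{h_x}+\ip p{h_x}\le C+\frac{4\vartheta}{1-x}\qquad\text{for all }0\le x<1 .
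\end{equation}
The bound on $\ip e{h_x}$ no longer involves $\eta$.

The function $\ip e{h_x}/\sigma$ is a polynomial in $x$ with centered Gaussian coefficients of variance at most two. Its first $n-1$ coefficients are independent and standard. Extend them to an independent standard sequence $(g_j)$, and let $G(x)=\sum_{j\ge0}g_jx^j$. Put
\[
\ell=\frac N{L^4\log^2N},\qquad x_*=1-\frac1\ell .
\]
The supremum of $|G(x)-\ip e{h_x}/\sigma|$ over $[0,x_*]$ has mean at most $C\ell e^{-(n-1)/\ell}$. So it is at most one outside an event of probability $O(1/N)$. On this interval $1-x_*x\le2(1-x)$, and \eqref{eq:barrier} then gives
\[
G(x)<b(x):=C+\frac{C\vartheta}{1-x_*x}\qquad(0\le x\le x_*).
\]

The Taylor coefficients of $b$ have $\ell_2$ norm at most $C+C\vartheta\sqrt\ell=O(1)$. By the Cameron--Martin formula, each moment of the density of the law of $G-b$ with respect to that of $G$ is bounded uniformly in $N$. H\"older's inequality gives, for every $0<\varepsilon<1$,
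\[
\bP\{G<b\text{ on }[0,x_*]\}\le C_\varepsilon\,\bP\{G<0\text{ on }[0,x_*]\}^{1-\varepsilon}.
\]

By \cite[Secs.~1 and 3.1]{ftz}, the probability that $G$ has no zero in $[-1+2s,1-2s]$ is asymptotic to a constant times $s^{3/8}$ as $s\downarrow0$. In the variable $u=\log\frac{1+x}{1-x}$, the process $\sqrt{1-x^2}\,G(x)$ has covariance $1/\cosh((u-u')/2)$ and is stationary. So it has no zero on an interval of length $T$ with probability $O(e^{-3T/16})$. The interval $[0,x_*]$ has length $T=\log(2\ell-1)$, and $\ell=N^{1-4\gamma+o(1)}$. Letting $\varepsilon\downarrow0$ proves the bound. Letting $\gamma\downarrow0$ gives the last assertion. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:shape}}
(a) Work on the event of Lemma \ref{lem:soft} with $L=K$, and assume $\|e\|^2=N(\sigma^2+o(1))$, which holds with probability tending to one. Suppose that $\hat y_\eta\in\cS_K$ with $\eta$ as stated. Then
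\[
\eta^2=\|e+q-p\|^2=N\Big(\sigma^2+\sum_k\min(\lambda,|s_k|)^2+o(1)\Big),
\]
so $\lambda\le\theta+o(1)$. The amplitudes $s_k'$ of $y_\lambda$ are therefore bounded away from zero.

We first locate the poles of $\hat y$. Suppose that none has its frequency within $\Delta/3$ of $\omega_k$. Apply to $p$ the factors $S-z$ for all $K$ poles of $\hat y$ and for all $z_l$ with $l\ne k$. The result has norm at least $c\sqrt N$ and at most $4^K\|p\|$, a contradiction. Thus $\hat y=\sum_k\hat s_k\hat\psi_k$ with $|\hat\omega_k-\omega_k|\le\Delta/3$, and $\hat s_k=O(1)$ by the large sieve. With $\rho_k=N^{-1}\sum_t\cos((\hat\omega_k-\omega_k)t)$, \eqref{eq:abel} gives
\[
N\sum_k\big(|\hat s_k-\rho_ks'_k|^2+|s'_k|^2(1-\rho_k^2)\big)=\|p\|^2+O(1)=O(\log N).
\]
Since $1-\rho_k^2\ge c\min\{1,N^2(\hat\omega_k-\omega_k)^2\}$, it follows that
\begin{equation}\label{eq:close}
N|\hat\omega_k-\omega_k|+|\hat\epsilon_k-\epsilon_k|=O\big(\sqrt{\log N/N}\big),\qquad\hat\epsilon_k=\hat s_k/|\hat s_k|.
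\end{equation}

Let $\phi(t)=(t^2-\tau^2)/N^2$, which has sum zero, and put $\hat h_k=\hat\epsilon_k\phi\hat\psi_k$ and $h_k=\epsilon_k\phi\psi_k$. We evaluate \eqref{eq:dir} at $\hat y$. By Lemma \ref{lem:polar}, \eqref{eq:w}, \eqref{eq:abel} and \eqref{eq:poly},
\[
\ip Q{\cD\hat h_k}=\sum_tw_t\phi(t)+O(1/N)=\frac{\tau_1^2+\tau_2^2-\tau^2}{N^2}+O(1/N).
\]
In the expansion of $\phi(a+b)$, only the term $2ab/N^2$ survives both projections in $\zeta$. So $\zeta(\hat h_k)\le2\tau_1\tau_2/N^2$. As $(\tau_1+\tau_2)^2-\tau^2=O(N)$ and $r\in\lambda\,\partial f(\hat y)$, we obtain $\ip r{\hat h_k}\le C$.

By \eqref{eq:abel} and $\sum_t\phi(t)=0$, we have $\ip{\hat y}{\hat h_k}=O(1)$. Since $\phi$ is also even, \eqref{eq:close} gives
\[
|\ip{y^o}{\hat h_k}|\le C+C\Big|\sum_t\phi(t)\big(\cos((\hat\omega_k-\omega_k)t)-1\big)\Big|=O(\log N).
\]
The vector $\hat h_k-h_k$ lies in $\cS_6$ and has norm $O(\sqrt{\log N})$, so $\ip e{\hat h_k-h_k}=O(\log N)$. Altogether, $\ip e{h_k}\le C\log N$ for every $k$. These $K$ variables do not depend on $\eta$. They are jointly Gaussian and centered, with variances of order $N$ and covariances $O(1)$. The probability of the $K$ inequalities therefore tends to $2^{-K}$.

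(b) Let $m=\lfloor\sqrt N\rfloor$. With probability tending to one, $\|e\|\le2\sigma\sqrt N$, $\ip e{y^o}\le\sqrt N\log N$ and $\|e_{[m]}\|\ge\sigma N^{1/4}/2$. We may assume $\|d\|\le N^{1/4}$. Then $f(\hat y)\ge N\fro{\cD\hat y}\ge cN$, while
\[
\lambda f(\hat y)=\ip{e+d}{y^o-d}\le C\sqrt N\,(\log N+\|d\|).
\]
Inserting this bound on $\lambda$ in \eqref{eq:edge} gives $N^{1/4}\le C(\log N+\|d\|)$. \hfill$\square$

\subsection{A Transversality Inequality}
Constants are again absolute. For $y=\sum_ks_k\psi_k$ and $x=(\alpha,\beta)\in\bC^K\times\bR^K$, let
\[
g_x=\sum_k\epsilon_k(\alpha_k+i\beta_kt/N)\psi_k .
\]
These vectors form the tangent space $\cT$ at $y$ of the sums of $K$ undamped sinusoids. Let $U'$ have columns $u_k'=(a/N)u_k$. Then $P_U^\perp\cD g_x=iP_U^\perp U'\diag(\beta)V_+^H$, so $\zeta$ vanishes on $\cT$. The next lemma is a quantitative converse.

\begin{lem}\label{lem:trans}
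If $\delta$ is below a small absolute constant, then for every $h$ there is $g\in\cT$ with $\nuc{\cD(h-g)}\le C\zeta(h)$.
\end{lem}
\begin{IEEEproof}
\emph{Step 1: summation by parts along antidiagonals.} Let $\xi(a)$ have sum zero, and put $\Sigma(a+\frac12)=\sum_{a'\le a}\xi(a')$, which vanishes at $\pm N_1/2$. Let $\varphi(b)$ be a multiple of $1-4b^2/N_2^2$, and define
\[
\chi(b)=\frac{\varphi(b+\frac12)+\varphi(b-\frac12)}2,\quad
\tilde\chi(b)=N\big(\varphi(b+\tfrac12)-\varphi(b-\tfrac12)\big),\quad
\tilde\xi(a)=\frac{\Sigma(a+\frac12)+\Sigma(a-\frac12)}{2N}.
\]
Choose the multiple so that $\chi$ has mean one. Then $1-\chi$ and $\tilde\chi$ have mean zero, and their suprema and variations are at most $C$. The matrix
\[
\xi(a)\chi(b)-\tilde\xi(a)\tilde\chi(b)=\Sigma(a+\tfrac12)\varphi(b-\tfrac12)-\Sigma(a-\tfrac12)\varphi(b+\tfrac12)
\]
telescopes to zero along every antidiagonal. Also $\sum_a\tilde\xi(a)=-N^{-1}\sum_aa\,\xi(a)$.

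Let $\Xi$ have columns $\xi_ku_k$, where each $\xi_k$ has sum zero, and suppose $\|\Xi\|\le C$. Let $\tilde\Xi$ have columns $\tilde\xi_ku_k$. Since $u_kv_k^H$ is constant on antidiagonals, every Hankel matrix $X$ satisfies
\begin{equation}\label{eq:swap}
\ip X{\Xi V^H}=\ip XY,\qquad Y=\Xi V^H\diag(1-\chi)+\tilde\Xi V^H\diag(\tilde\chi).
\end{equation}
Each $\xi_k$ has mean square at most $C$, so $\tilde\xi_k$ has supremum and variation at most $C$. By \eqref{eq:abel}, $\|\tilde\Xi\|\le C$, and hence $\|Y\|\le C$. As $1-\chi$ and $\tilde\chi$ have mean zero, \eqref{eq:abel} also gives $\|YP_V\|\le C\delta$.

\emph{Step 2: one Hankel block.} We claim that for Hankel $X$,
\begin{equation}\label{eq:block}
u_k^HXv_k=(u_k')^HXv_k=0\ \text{ for all }k\quad\Longrightarrow\quad\nuc X\le C\nuc{P_U^\perp XP_V^\perp}.
\end{equation}
Choose $\Xi$ with $\|\Xi\|\le1$ and $\ip X{\Xi V^H}=\nuc{XV}$. Subtract from its $k$th column the component along $u_k$. This preserves the pairing, keeps $\|\Xi\|\le C$, and makes each $\xi_k$ sum to zero. By \eqref{eq:swap}, $\nuc{XP_V}\le C\nuc{XP_V^\perp}+C\delta\nuc X$. Thus $\nuc X\le C\nuc{XP_V^\perp}$. The same argument for the transpose gives
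\begin{equation}\label{eq:oneside}
\nuc X\le C\nuc{P_U^\perp X}.
\end{equation}

Next choose $\Xi$ with $\|\Xi\|\le1$, $U^H\Xi=0$ and $\ip X{\Xi V^H}=\nuc{P_U^\perp XV}$. Subtract from its $k$th column the component along $u_k'$, which again preserves the pairing. We have $u_k^Hu_k'=0$, $\|u_k'\|\ge c$ and $\|U^HU'\|\le C\delta$. So the new $\Xi$ satisfies $\|\Xi\|\le C$, $\|U^H\Xi\|\le C\delta$ and $\sum_a\xi_k(a)=\sum_aa\,\xi_k(a)=0$. Each $\tilde\xi_k$ now has mean zero, so $\|U^H\tilde\Xi\|\le C\delta$ by \eqref{eq:abel}. Hence $\|P_UY\|\le C\delta$, and \eqref{eq:swap} gives
\[
\nuc{P_U^\perp XP_V}\le C\nuc{P_U^\perp XP_V^\perp}+C\delta\nuc X .
\]
Together with \eqref{eq:oneside}, this proves \eqref{eq:block} for small $\delta$.

Let $\cT'$ be the complex span of the $2K$ independent vectors $\psi_k$ and $(t/N)\psi_k$. For $g'\in\cT'$ we have $P_U^\perp(\cG g')P_V^\perp=0$. By \eqref{eq:block}, the $2K$ linear conditions there, imposed on $\cG g'$, force $g'=0$. So for every $h$ there is $g'\in\cT'$ such that $X=\cG(h-g')$ satisfies them. Consequently
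\begin{equation}\label{eq:gprime}
\nuc{\cD(h-g')}\le C\nuc{P_U^\perp(\cG h)P_V^\perp}\le C\zeta(h).
\end{equation}
The last step uses that the range of $\left[\begin{smallmatrix}P_V^\perp\\0\end{smallmatrix}\right]$ is orthogonal to that of $V_+$.

\emph{Step 3: the second block controls damping.} Write $g'=g+g''$, with $g\in\cT$ and $g''=\sum_k\kappa_k\epsilon_k(t/N)\psi_k$ for real $\kappa_k$. Reversal changes the sign of $t$, so
\[
P_U^\perp\cD g''=P_U^\perp U'\diag(\kappa)V_-^H .
\]
By \eqref{eq:abel}, the smallest singular value of $P_U^\perp U'$ is at least $c$. The same holds for $P_{V_+}^\perp V_-$, because $[V_+\mid V_-]$ equals $\diag(V,V)$ times a unitary matrix. Hence, by \eqref{eq:poly} and \eqref{eq:gprime},
\[
\nuc{\cD g''}\le C\sum_k|\kappa_k|\le C\zeta(g'')=C\zeta(g')\le C\zeta(h).
\]
Adding \eqref{eq:gprime} completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:weighted}}
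We construct a stationary point among the sums of $K$ undamped sinusoids, and then show that it is the only global minimizer.

For $x=(\alpha,\beta)\in\bC^K\times\bR^K$ with $\|x\|_\infty\le1$, set
\[
\hat s_k=s_k-\lambda\epsilon_k(1+\alpha_k),\qquad\hat\omega_k=\omega_k-\frac{\lambda\beta_k}{N|s_k|},\qquad\hat y=\sum_k\hat s_k\hat\psi_k .
\]
By \eqref{eq:cond}, $\hat s_k\ne0$, $|\hat\epsilon_k-\epsilon_k|\le Cc_0$, and the $\hat\omega_k$ are separated by $\Delta/2$. From now on $Q$, $\zeta$, $\cT$ and $g_x$ refer to $\hat y$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
d:=y^o-\hat y=\lambda\sum_k\epsilon_k\Big[1+\alpha_k+\frac{i\beta_kt}N+\sum_{m\ge2}\frac{(i\beta_kt/N)^m}{m!}\Big(\frac\lambda{|s_k|}\Big)^{m-1}\Big]\hat\psi_k .
\end{equation}
Every such $\hat y$ satisfies the three error bounds of the theorem, the last by \eqref{eq:taylor} and the large sieve.

\emph{The stationary point.} Let $\xi=\frac NM\cP_\Omega(d+e)-d$, and let $\Lambda(\omega)$ be the function whose maximum modulus is $\mu$. Bernstein's inequality gives $|\Lambda'|\le N\mu/2$. Hence
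\[
\frac1N\Big|\sum_t\xi_te^{-i\omega t}\Big|\le\nu+\sum_k\big|s_k\Lambda(\omega_k-\omega)-\hat s_k\Lambda(\hat\omega_k-\omega)\big|\le\nu+3K\mu\lambda ,
\]
and $\|\cD\xi\|\le Cc_0\lambda$ by \eqref{eq:norms}. Combining this with \eqref{eq:taylor}, \eqref{eq:poly} and Lemma \ref{lem:polar}, we obtain
\[
R:=\lambda^{-1}\cD(d+\xi)-Q=\cD g_x+Z(x),\qquad\|Z(x)\|\le Cc_0,
\]
where $Z$ is continuous in $x$.

Consider the real basis of $\cD\cT$ given by the $3K$ real coordinates of $x$. Its elements have Frobenius norm at least $c$ and nuclear norm at most $C$. The three elements belonging to one $k$ are orthogonal, and by \eqref{eq:abel} the off-diagonal row sums of the Gram matrix are at most $C\delta$. So the orthogonal projection of any matrix $Z$ onto $\cD\cT$ has a coordinate vector $\Pi_xZ$ with
\begin{equation}\label{eq:proj}
\|\Pi_xZ\|_\infty\le C\|Z\|.
\end{equation}
For small $c_0$, the continuous map $x\mapsto-\Pi_xZ(x)$ sends $\{\|x\|_\infty\le1\}$ into itself. By Brouwer's theorem it has a fixed point. At this point $\|x\|_\infty\le Cc_0$, and therefore
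\begin{equation}\label{eq:stat}
R\perp\cD\cT,\qquad\|R\|\le Cc_0 .
\end{equation}

\emph{Global optimality.} Let $F$ be the objective in \eqref{eq:wdemac}. By convexity and \eqref{eq:dir}, for every $h$,
\[
F(\hat y+h)-F(\hat y)\ge\lambda\big(\zeta(h)-\ip R{\cD h}\big)+\frac N{2M}\fro{\cD\cP_\Omega h}^2 .
\]
Take $g$ from Lemma \ref{lem:trans}. By \eqref{eq:stat}, $\ip R{\cD h}=\ip R{\cD(h-g)}\le Cc_0\zeta(h)\le\zeta(h)/2$. So $\hat y$ is a global minimizer.

\emph{Uniqueness.} If $\hat y+h$ is also a minimizer, then $\zeta(h)=0$ and $\cP_\Omega h=0$. By Lemma \ref{lem:trans}, $h=g_{x'}$ for some $x'$. Using \eqref{eq:proj}, \eqref{eq:norms} and the bounds on $\Lambda$ and $\Lambda'$,
\[
\|x'\|_\infty\le C\|\cD h\|=C\Big\|\cD\Big(\frac NM\cP_\Omega h-h\Big)\Big\|\le CK\mu\|x'\|_\infty .
\]
Since $K\mu\le c_0$, this forces $h=0$. \hfill$\square$

\end{document}
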